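# SPLIT: The Price of Index Privacy in Information-Theoretic Sparse Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Top-$k$ sparsification shortens the updates of federated learning, but the selected indexes are sensitive. FLAME (Liu et al. 2021) hides them among fake ones, reporting about $d/\nu$ of the $d$ indexes for $\nu$-index privacy. We determine the price of hiding indexes when no cryptography is used. Our model has two servers, private channels, unlimited interaction and no trusted setup. Privacy must hold against either server together with all other users.

We first show that every protocol reduces to a one-shot additive splitting of a single update. For i.i.d. integer coordinates, many users and vanishing error, this gives the exact trade-off between bandwidth and the information leaked to each server. For uniformly random index sets we solve the trade-off. Suppose the servers learn $t$ nats per index in total, with a fraction $\sigma$ going to one of them. Then the optimal bandwidth is
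$$(1+o(1))\,\sigma^\sigma(1-\sigma)^{1-\sigma}\,d\,t\,e^{-t},$$
provided that $t\to\infty$, that $ke^t=o(d)$, and that $k$ and both leakages outgrow $\log d$.

Finally, we consider FLAME's own guarantees: $\nu$-index privacy against one server, and differential privacy (constant $\epsilon$, small $\delta$) against the other. For any number of users, even halving the trivial error takes $\Omega((d/\nu)\log(e\nu))$ bits per user. A decoy protocol matches this bound when there are enough users.

## 1 Introduction

In federated learning (FL), an analyzer repeatedly sums the $d$-dimensional updates of $n$ users. To save bandwidth, each user may keep only its $k$ largest coordinates. Their positions depend on the user's data, and they can suffice to infer training labels (Kato, Cao, and Yoshikawa 2022).

Liu et al. (2021) made this concern quantitative. Their framework FLAME divides trust between an analyzer and a shuffler. The analyzer's view is differentially private. The shuffler's confidence that a given index was selected may grow by a factor of at most $\nu$, which they call *$\nu$-index privacy*. They achieve it by adding fake indexes until about $d/\nu$ are reported. In their experiment, conveying 157 of 7850 coordinates requires reporting 2512.

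This removes most of the saving, so it is natural to ask whether the price is necessary. Distributed point functions avoid it under computational assumptions (Gilboa and Ishai 2014). Without such assumptions, the literature offers several schemes. We know of no converse that covers all protocols, allows a noisy sum, and allows substantial leakage. A converse must rule out a great deal, because users can supply the servers with correlated randomness and the servers can then run arbitrary interactive computations.

We prove such converses, with matching protocols. All results concern two servers without cryptography or trusted setup, where either server may collude with the other users.

- **A normal form.** Every protocol contains an approximate additive splitting of one user's update, at no extra cost in bandwidth, leakage or error. Conversely, every splitting yields a protocol (Theorem 1).
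- **The exact trade-off.** For i.i.d. coordinates with any finitely supported integer law, many users and vanishing error, a one-coordinate formula gives the optimal bandwidth for every pair of positive leakage rates (Theorem 2).
- **A sharp law for Top-$k$.** For uniform index sets, in the regime stated in the abstract, we evaluate this formula including its leading constant (Theorem 3 and Corollary 1). The two servers' leakage budgets add in the exponent. The optimal protocol uses signed decoys and routes each true index to a random server.
- **The price of $\nu$-index privacy.** Under FLAME's two guarantees, with constant $\epsilon$, a bandwidth $B\ge1$ removes at most an $O\big(\delta+B\nu/(d\log(e\nu))\big)$ fraction of the trivial error, for every $n$ (Theorem 5). Up to the $\delta$ term, this is attained for large $n$ and $4\le\nu\le d/(2k)$ (Theorem 4).

FLAME itself uses encryption and so lies outside our model. Our results show that its bandwidth has the best order that is possible without cryptography.

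## 2 Preliminaries

### 2.1 Notation and the Top-$k$ Prior

Logarithms are natural and information is measured in nats. We write $h$ for the binary entropy, $\mathrm{KL}$ for relative entropy, and $|\cdot|$ for the Euclidean norm. For a random vector $f$, let $\|f\|^2=\mathbb E|f|^2$.

The updates $x_1,\dots,x_n$ are drawn independently from a prior $\pi$ with finite support in $\mathbb Z^d$. The *Top-$k$ prior* is uniform on the vectors in $\{0,1\}^d$ with exactly $k$ ones. We put $\beta=k/d$ and assume $0<\beta\le1/2$. A protocol for general $k$-sparse updates must handle these vectors, so our lower bounds apply to it.

### 2.2 Standard Tools

**Lemma 1** (Li and El Gamal 2018). *For finite random variables $X,Y$ there is a finite $\Omega$, independent of $X$, such that $Y$ can be realized as a function of $(X,\Omega)$ and $I(X;\Omega\mid Y)=O(\log(2+I(X;Y)))$. Hence $H(Y\mid\Omega)\le I(X;Y)+O(\log(2+I(X;Y)))$.*

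**Lemma 2** (Hoeffding 1963). *The expectation of a convex function of a sample sum is no larger for sampling without replacement than for sampling with replacement.*

**Lemma 3** (von Neumann 1950). *Alternating orthogonal projections onto two closed subspaces converge to the projection onto their intersection.*

We also use the variational inequality $\mathbb E_\alpha g\le \mathrm{KL}(\alpha\|\mu)+\log\mathbb E_\mu e^g$.

## 3 SPLIT Framework

We call our setting SPLIT, for **SP**arse aggregation with **L**eakage, **I**nformation-**T**heoretically.

**Parties.** There are $n$ users, an analyzer $\mathcal A$, and a second server $\mathcal S$. The server $\mathcal S$ takes the place of FLAME's shuffler and may perform any computation. Every two parties share a private channel. A protocol has finitely many rounds, and its messages, which may be empty, come from finite sets of any size. At the end $\mathcal A$ outputs $\hat s$, with *error*
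$$\Delta=\mathbb E\Big|\hat s-\sum_i x_i\Big|^2 .$$
Under the Top-$k$ prior, outputting the prior mean gives the *trivial error* $nk(1-\beta)$.

**Bandwidth.** Let $T_i$ be everything that user $i$ sends to $\mathcal A$, and let $T_i'$ be everything else that it sends. The bandwidth is $B=\max_i\,(H(T_i)+H(T'_i))$. Fixed-length uploads totalling $b$ bits give $B\le b\log 2$. Downloads and traffic between the servers are free.

**Trust Boundaries.** Fix a user $i$. The view $W_i^{\mathcal A}$ contains the other users' inputs and all messages except those between $i$ and $\mathcal S$. This is what $\mathcal A$ and the other users see together. The view $W_i^{\mathcal S}$ is defined symmetrically. We measure privacy in two ways.

**Definition 1** (Leakage). *The leakages are $L_{\mathcal A}=\max_i I(x_i;W_i^{\mathcal A})$ and $L_{\mathcal S}=\max_i I(x_i;W_i^{\mathcal S})$.*

**Definition 2** (FLAME's guarantees). *A protocol is $(\epsilon,\delta)$-DP against $\mathcal A$ if, for all $i$, all inputs $\xi,\xi'$ and all events $E$,*
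$$\Pr[W_i^{\mathcal A}\in E\mid x_i=\xi]\le e^\epsilon\Pr[W_i^{\mathcal A}\in E\mid x_i=\xi']+\delta .$$
*For $\nu\ge1$, it has $(\nu,\delta)$-index privacy against $\mathcal S$ if, under the Top-$k$ prior and for each $i$, with probability at least $1-\delta$,*
$$\max_j\Pr[x_{i,j}=1\mid W_i^{\mathcal S}]\le\nu\beta .$$

The last condition is the first inequality of Definition 3 in Liu et al. (2021), applied to the whole view and allowing a failure probability.

**Security Assumptions.** Parties follow the protocol, have unbounded computing power, and use independent private coins. The probability of an execution therefore factors as
$$\prod_{i}\pi(x_i)\prod_{\text{parties }p}\Phi_p .\tag{1}$$
Here $\Phi_p\in[0,1]$ is the product over rounds of the conditional probabilities of $p$'s outgoing messages. It depends only on $p$'s input and on the channels that touch $p$. Given these, $p$'s coins carry no further information about anyone else.

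**Splittings.** The simplest protocols give a vector $U$ to $\mathcal S$ and a vector $V$ to $\mathcal A$, with $U-V\approx x$.

**Definition 3.** *A splitting of $x\sim\pi$ is a triple of finite random variables $(C,U,V)$, jointly distributed with $x$, with $U,V\in\mathbb R^d$. Its distortion is $\|x-U+V\|^2$, and its cost is $I(x;C,U,V)+I(U;V\mid C)$.*

The variable $C$ is known to both servers. By the chain rule for relative entropy,
$$\text{cost}=\min_Q\ \mathbb E_x\,\mathrm{KL}\big(P_{C,U,V\mid x}\,\|\,Q\big),\tag{2}$$
where $Q$ ranges over the laws under which $U$ and $V$ are independent given $C$.

**Theorem 1** (Normal form).

*(a) Every protocol has a user $i$ and a splitting of $x_i$ with cost at most $B$ and distortion at most $\Delta/n$. In this splitting, $(C,U)$ is a function of $W_i^{\mathcal S}$ and $(C,V)$ is a function of $W_i^{\mathcal A}$.*

*(b) Let a splitting have cost $b$ and distortion $D$. Let $\omega$ be the largest $\ell_1$ distance between two values of $U$ that occur with the same $(C,V)$. For every $n$ there is a protocol with*
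$$B\le b+r,\qquad L_{\mathcal A}\le I(x;C,V)+r,\qquad L_{\mathcal S}\le I(x;C,U)+r,$$
*and $\sqrt\Delta\le\sqrt{nD}+O((1+\omega)\sqrt d)$, where $r=O(\log(2+b))$.*

*Proof of (a).* For $0\le i\le n$, let $F_i$ consist of $x_1,\dots,x_i$ and all messages on channels that touch $\mathcal A$ or one of the users $1,\dots,i$. Put $M_i=\mathbb E[\sum_jx_j\mid F_i]$. This is a martingale that ends at $\sum_jx_j$. The output is a randomized function of $F_0$, so
$$\Delta\ge\|M_n-M_0\|^2=\sum_i\|M_i-M_{i-1}\|^2 .$$
Fix $i$ with $\|M_i-M_{i-1}\|^2\le\Delta/n$. Define:

- $V^0$, the messages between $i$ and $\mathcal A$;
- $U^0$, the messages between $i$ and the parties $\mathcal S,i+1,\dots,n$;
- $C$, all of $F_{i-1}$ except $V^0$.

Then $F_{i-1}=(C,V^0)$ and $F_i=(C,V^0,U^0,x_i)$. The pair $(C,U^0)$ is part of $W_i^{\mathcal S}$, and $(C,V^0)$ is part of $W_i^{\mathcal A}$.

Given $F_i$, the unknowns are $x_{i+1},\dots,x_n$ and the messages among $\mathcal S,i+1,\dots,n$. By (1), their conditional law is proportional to the product of those parties' factors. These factors involve $F_i$ only through $(C,U^0)$. Hence
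$$U:=-\mathbb E\Big[\sum_{j>i}x_j\,\Big|\,F_i\Big]\qquad\text{and}\qquad V:=-\mathbb E\Big[\sum_{j\ge i}x_j\,\Big|\,F_{i-1}\Big]$$
are functions of $(C,U^0)$ and $(C,V^0)$, respectively. Since $M_i-M_{i-1}=x_i-U+V$, the distortion is at most $\Delta/n$.

To bound the cost, replace user $i$ by a party that ignores its input and everything it receives. It draws $T_i$ and $T'_i$ independently from their true marginal laws and sends them. Let $P$ be the law of the real execution and $Q$ the law of the modified one. By (1),
$$\frac PQ=\frac{\Phi_i}{P(T_i)P(T_i')},\qquad\text{so}\qquad \mathrm{KL}(P\|Q)\le H(T_i)+H(T'_i)\le B .$$
Under $Q$, the input $x_i$ is independent of $(C,U^0,V^0)$. Summing out the remaining variables writes the $Q$-law of this triple as a function of $(C,U^0)$ times a function of $(C,V^0)$. So $U^0$ and $V^0$ are independent given $C$ under $Q$. Data processing and (2) give
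$$I(x_i;C,U^0,V^0)+I(U^0;V^0\mid C)\le B .$$
Passing to $U$ and $V$ increases neither term. ∎

*Proof of (b).* Run the first two steps independently for each user.

1. $\mathcal A$ sends the variable $\Omega$ of Lemma 1 for the pair $(x,(C,V))$. The user computes $(C,V)$ and returns its Huffman codeword given $\Omega$. Then $\mathcal A$ forwards $C$ to $\mathcal S$.
2. $\mathcal S$ sends the variable $\Omega'$ of Lemma 1 for the pair $((x,V),U)$ conditioned on $C$. The user returns the Huffman codeword of $U$ given $(C,\Omega')$.
3. $\mathcal S$ adds Laplace noise of scale $\omega$ to each coordinate of $\sum_iU_i$. It clamps the result to a fixed box containing all possible sums, rounds to integers, and sends it to $\mathcal A$.
4. $\mathcal A$ subtracts $\sum_iV_i$ and adds $n\,\mathbb E[x-U+V]$.

By Lemma 1 and Jensen's inequality, the codewords have expected total length at most
$$I(x;C,V)+I(x,V;U\mid C)+O(\log(2+b))=b+O(\log(2+b))$$
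nats. Describing the two lengths adds $O(\log(2+b))$ to their entropy.

By Lemma 1 again, $\Omega$ and $\Omega'$ add $O(\log(2+b))$ to the leakages. Given the rest of $W_i^{\mathcal A}$, the message in Step 3 is $1$-DP in $U_i$, so it adds at most one nat.

The centered vectors $x_i-U_i+V_i$ are independent, so their sum has squared norm at most $nD$. Noise, clamping and rounding contribute $O((1+\omega)\sqrt d)$ to the norm. ∎

**Limitation of the Normal Form.** Theorem 1 removes the interaction, but it leaves an optimization over $d$-dimensional splittings. The next two sections treat this optimization under Definitions 1 and 2.

## 4 Exact Trade-off with Signed Decoys

**Intuition.** If $U-V=x$ exactly, then any two of $U,V,x$ determine the third. This lets us split cost and leakage over the coordinates with the same chain rule.

**Challenge.** The shares from Theorem 1 are real and only approximately correct. We round them and reveal the remaining discrepancy to both servers.

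For a finitely supported law $P$ on $\mathbb Z$ and $X\sim P$, define
$$R_P(a,s)=\inf\big\{H(X)+I(U;V\mid C):\ U-V=X,\ I(X;C,V)\le a,\ I(X;C,U)\le s\big\}.$$
The infimum is over finite $(C,U,V)$ with $U,V\in\mathbb Z$. Taking $V$ uniform on a long interval shows that $R_P$ is finite for $a,s>0$. Putting a mixing coin into $C$ shows that it is convex. It is therefore continuous for $a,s>0$.

Let $\gamma(\eta)=(1+\eta)\log(1+\eta)+\eta\log(2/\eta)$. This function is increasing and concave, and it tends to $0$ with $\eta$. An integer variable $N$ with $\mathbb E|N|\le\eta$ has $H(N)\le\gamma(\eta)$: the geometric law maximizes $H(|N|)$, and the sign adds at most $\eta\log2$.

**Theorem 2** (Exact trade-off). *Let every coordinate of $\pi$ have law $P$, and put $\tau=dH(P)-H(\pi)$.*

*(a) With $\gamma=\gamma\big(\sqrt{\Delta/(nd)}\big)$, every protocol satisfies*
$$B\ \ge\ d\,R_P\Big(\frac{L_{\mathcal A}+\tau}{d}+\gamma,\ \frac{L_{\mathcal S}+\tau}{d}+\gamma\Big)-\tau-2d\gamma .$$

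*(b) For $a,s>0$ and every $n$, some protocol has*
$$B\le dR_P(a,s)+r,\qquad L_{\mathcal A}\le da+r,\qquad L_{\mathcal S}\le ds+r,\qquad \Delta=O(d(1+\omega)^2).$$
*Here $r=O(\log(2+dR_P(a,s)))$, and $\omega$ is the $\ell_1$ diameter of the support of $\pi$.*

In particular, fix $P$ and $a,s>0$, take i.i.d. coordinates, and let $d\to\infty$ and $n/d^2\to\infty$. Among protocols with error $o(nd)$ and leakages at most $d(a+o(1))$ and $d(s+o(1))$, the optimal bandwidth is $d\,(R_P(a,s)+o(1))$.

*Proof.* (a) Take the splitting of Theorem 1(a). For $\zeta$ uniform on $[0,1)$ and reals $y,z$, we have $\mathbb E\big|\lfloor y+\zeta\rfloor-\lfloor z+\zeta\rfloor\big|=|y-z|$. So for some fixed $\zeta$, the integer vector
$$N=x-\lfloor U+\zeta\rfloor+\lfloor V+\zeta\rfloor$$
has $\mathbb E|N|_1\le\mathbb E|x-U+V|_1\le d\sqrt{\Delta/(nd)}$. Thus $H(N)\le d\gamma$.

Replace $(C,U,V)$ by $\big((C,N),\ \lfloor U+\zeta\rfloor+N,\ \lfloor V+\zeta\rfloor\big)$. Now $U-V=x$. Each leakage, and each of the two terms of the cost, grows by at most $H(N)$.

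In the rest of this proof, subscripts denote coordinates. Put $C_j=(C,U_{<j},V_{<j})$. Applying the chain rule in both arguments and keeping the diagonal terms gives $I(U;V\mid C)\ge\sum_jI(U_j;V_j\mid C_j)$. Hence
$$\sum_j\big[H(x_j)+I(U_j;V_j\mid C_j)\big]\le\tau+H(x)+I(U;V\mid C)\le\tau+B+2d\gamma .$$
Since $V_{<j}=U_{<j}-x_{<j}$, the pair $(C_j,U_j)$ is a function of $(C,U,x_{<j})$. So $H(x\mid C,U)\le\sum_jH(x_j\mid C_j,U_j)$, which gives
$$\sum_jI(x_j;C_j,U_j)\le\tau+L_{\mathcal S}+d\gamma .$$
The same holds for $V$ with $L_{\mathcal A}$. For an independent uniform $J\in[d]$, the triple $((J,C_J),U_J,V_J)$ is therefore feasible for $R_P$ at the stated point, with $X=x_J$. This proves (a).

(b) Take a feasible triple within $1/d$ of the infimum, and apply its conditional law given $X$ independently to each coordinate. Using a product law $Q$ in (2) bounds the cost by $dR_P(a,s)+1$. The channels are memoryless, so the leakages are at most $da$ and $ds$. The distortion is zero and $U=V+x$. Now apply Theorem 1(b). ∎

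**Signed Decoys.** Write $R_\beta$ for $R_P$ when $P$ is Bernoulli$(\beta)$. The following rule is asymptotically optimal, except when one server's budget is essentially zero.

> **Algorithm 1: Signed decoys for one coordinate** (parameters $q,\theta$)
>
> 1. If $X=1$, set $(U,V)=(1,0)$ with probability $\theta$, and $(U,V)=(0,-1)$ otherwise.
> 2. If $X=0$, set $U=V$ equal to $+1$, $-1$ or $0$, with probabilities $\theta q$, $(1-\theta)q$ and $1-q$.

A true index appears to only one server, where it looks like a decoy. The other server sees an ordinary zero.

**Theorem 3.** *As $t\to\infty$ with $\beta e^t\to0$, uniformly in $\sigma\in[0,1]$,*
$$R_\beta\big((1-\sigma)\beta t,\ \sigma\beta t\big)=(1+o(1))\,t\,e^{-t-h(\sigma)} .$$

*Proof.* If $U-V=X$, then $H(V\mid U,C)=H(X\mid U,C)$. So the objective equals
$$H(V\mid C)+I(X;C,U).\tag{3}$$

*Upper bound.* Use Algorithm 1 with constant $C$, and let $q\le1/2$ solve $q(1-q)=e^{-t-h(\theta)}$. For any $W$ we have $I(X;W)\le\beta\,\mathrm{KL}(P_{W\mid X=1}\|P_{W\mid X=0})$. Therefore
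$$\frac{I(X;U)}\beta\le g(\theta):=\theta\log\frac1q+(1-\theta)\log\frac{1-\theta}{1-q},$$
$$\frac{I(X;V)}\beta\le(1-\theta)\log\frac1q+\theta\log\frac{\theta}{1-q}=t-g(\theta).$$
The function $g$ is continuous and $g(\theta)=\theta t+O(1)$. For large $t$, we have $g(0)\le2e^{-t}$ and $g(1)\ge t-2e^{-t}$.

If $2e^{-t}\le\sigma t\le t-2e^{-t}$, choose $\theta$ with $g(\theta)=\sigma t$. Then $\theta=\sigma+O(1/t)$. Since $\beta=o(q)$, the objective (3) is at most
$$h(q+\beta)+(q+\beta)\log 2+\beta t=(1+o(1))\,qt=(1+o(1))\,te^{-t-h(\sigma)} .$$

If $\sigma t>t-2e^{-t}$, let $V$ be independent of $X$ with $\Pr[V=v]\propto q^v$ for $v\ge0$, where now $\log(1/q)=t-3e^{-t}$. Then $I(X;V)=0$ and $I(X;U)\le\beta\log(1/q)<\sigma\beta t$, while (3) equals $(1+o(1))te^{-t}$. Truncating $V$ at a large enough level preserves these facts. The remaining case follows from the symmetry $(U,V)\mapsto(-V,-U)$.

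*Lower bound.* Take a feasible triple with objective $R$. We may assume $R\le te^{-t}$. Let $p$ be the law of $C$. Let $v_c$ be a most likely value of $V$ given $C=c$, and put $q(c)=\Pr[V\ne v_c\mid c]$. The entropy of $V$ given $c$ is at least $q\log(1/q)$, and also at least $-\log(1-q)\ge q$. By (3),
$$\mathbb E\,q\le R\qquad\text{and}\qquad\mathbb E\,[q\log(1/q)]\le R .\tag{4}$$

When $X=1$, exactly one of the events $\{U>v_C\}$ and $\{V<v_C\}$ occurs. The first is visible to $\mathcal S$ and the second to $\mathcal A$. Define
$$q_+(c)=\Pr[U>v_c\mid c],\qquad \mu_+(c)=\Pr[C=c,\ U>v_c\mid X=1],$$
$$q_-(c)=\Pr[V<v_c\mid c],\qquad \mu_-(c)=\Pr[C=c,\ V<v_c\mid X=1].$$
Put $\theta=\sum_c\mu_+(c)$, so that $\sum_c\mu_-(c)=1-\theta$. Note that
$$q_+(c)+q_-(c)\le q(c)+\Pr[X=1\mid c].\tag{5}$$
Apply $I(X;W)\ge\beta\,\mathrm{KL}(P_{W\mid X=1}\|P_W)$ to $W=(C,\mathbf 1[U>v_C])$ and to $W=(C,\mathbf 1[V<v_C])$. This gives
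$$\sigma t\ge\sum_c\mu_+\log\frac{\mu_+}{pq_+}+\sum_c\mu_-\log\frac{\mu_-}{p},\tag{6}$$
$$(1-\sigma)t\ge\sum_c\mu_-\log\frac{\mu_-}{pq_-}+\sum_c\mu_+\log\frac{\mu_+}{p}.\tag{7}$$

We first locate $\theta$. By (4) and (5), $\mathbb Eq_\pm\le R+\beta\le2te^{-t}$. The log-sum inequality turns (6) into $\sigma t\ge\theta t-\log(4t)$, and (7) into $(1-\sigma)t\ge(1-\theta)t-\log(4t)$. Hence $\theta=\sigma+o(1)$.

Next add (6) and (7), and put $r_\pm=\mathbb E\sqrt{q_\pm}$. The log-sum inequality and the concavity of the logarithm give
$$t\ge2\theta\log\frac\theta{r_+}+2(1-\theta)\log\frac{1-\theta}{r_-}\ge-h(\theta)-\log(r_+^2+r_-^2).$$
By Minkowski's inequality and (5),
$$e^{-(t+h(\theta))/2}\le\sqrt{r_+^2+r_-^2}\le\mathbb E\sqrt{q_++q_-}\le\mathbb E\sqrt q+\sqrt\beta .$$
Finally, split $\mathbb E\sqrt q$ according to whether $q\le q_*:=t^4e^{-t}$. By (4), and Jensen's inequality on the first part,
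$$\mathbb E\sqrt q\le\sqrt{\frac R{\log(1/q_*)}}+\frac R{\sqrt{q_*}}\le\sqrt{\frac R{t-4\log t}}+\frac{e^{-t/2}}t .$$
Since $\sqrt\beta=o(e^{-t/2})$, the last two displays give $R\ge(1-o(1))\,te^{-t-h(\sigma)}$. ∎

**Corollary 1** (Sharp law for Top-$k$). *Take the Top-$k$ prior and leakage budgets $L_{\mathcal A}\le(1-\sigma)kt$ and $L_{\mathcal S}\le\sigma kt$. Let $k,t\to\infty$ with $ke^t=o(d)$. Every protocol with $\Delta=o\big(nk^2/(d\log^2(d/k))\big)$ has*
$$B\ge(1-o(1))\,d\,t\,e^{-t-h(\sigma)} .$$
*If $k$ and both budgets outgrow $\log d$, then for every $n$ some protocol meets the budgets with $B\le(1+o(1))\,d\,t\,e^{-t-h(\sigma)}$ and $\Delta=O(dk^2)$. The two bounds match once $n/(d\log d)^2\to\infty$.*

*Proof.* The standard estimate $\binom dk\ge e^{dh(\beta)}/\sqrt{8k}$ gives $\tau=o(k)$. The error assumption says $\sqrt{\Delta/(nd)}=o(\beta/\log(1/\beta))$, so $d\gamma=o(k)$. The slack in Theorem 2(a) thus changes $t$ and $\sigma$ by $o(1)$, and changes $B$ by $o(k)=o(dte^{-t})$. Theorem 3 gives the lower bound.

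For the upper bound, lower both budgets by a large constant times $\log d$. This changes $t$ and $\sigma$ by $o(1)$. Apply Theorem 3 and Theorem 2(b), with $\omega\le2k$. ∎

## 5 Index Privacy with Top-$k$

**Intuition.** Under Definition 2, the analyzer may learn almost nothing. Fake indexes still work if the analyzer chooses them, because it can subtract them from the sum afterwards.

> **Algorithm 2: Analyzer-chosen decoys** (parameters $\nu,\rho,\epsilon$)
>
> 1. $\mathcal A$ activates each user independently with probability $\rho$.
> 2. It sends each active user a vector $Z_i$, uniform among the vectors in $\mathbb Z_{\ge0}^d$ with sum $m=\lceil4d/\nu\rceil$.
> 3. Each active user sends $U_i=x_i+Z_i$ to $\mathcal S$.
> 4. $\mathcal S$ adds Laplace noise of scale $2k/\epsilon$ to each coordinate of $\sum_i U_i$, then clamps, rounds and sends the result to $\mathcal A$.
> 5. $\mathcal A$ subtracts $\sum_i Z_i$ and adds the prior mean for each inactive user.

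**Theorem 4.** *Let $4\le\nu\le d/(2k)$ and $0<\rho\le1$, and put $B_\nu=(d/\nu)\log(e\nu)$. Algorithm 2 is $(\epsilon,0)$-DP against $\mathcal A$ and has $(\nu,e^{-d/(4\nu)})$-index privacy against $\mathcal S$. Under the Top-$k$ prior,*
$$B\le5\rho B_\nu+\log 2,\qquad \Delta\le(1-\rho)\,nk(1-\beta)+32\,dk^2/\epsilon^2 .$$

*Proof.* The view $W_i^{\mathcal A}$ depends on $x_i$ only through Step 4, where the $\ell_1$ sensitivity is at most $2k$. This gives DP.

Given $U_i$, each $k$-subset of its support corresponds to exactly one value of $Z_i$. The posterior of $x_i$ is therefore uniform on these subsets, and its marginals are at most $k/|\operatorname{supp}Z_i|$. The support of $Z_i$ has size $s$ with probability
$$\binom ds\binom{m-1}{m-s}\Big/\binom{d+m-1}m .$$
This is a hypergeometric law with mean $md/(d+m-1)\ge2d/\nu$. By Lemma 2 and the Chernoff bound, the size is below $d/\nu$ with probability at most $e^{-d/(4\nu)}$. This gives index privacy.

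Since $4d/\nu\le m+k\le5d/\nu$, the vector $U_i$ takes at most $\binom{d+m+k-1}{m+k}\le e^{5B_\nu}$ values. This bounds $B$.

Inactive users contribute independent centered errors. The true sum is an integer, so clamping and rounding leave an error of at most twice the noise in each coordinate. This bounds $\Delta$. ∎

**Challenge.** Section 4 does not give the converse here, for two reasons. Index privacy restricts only the marginals of the posterior, so $L_{\mathcal S}$ may be huge. We also want to allow an error comparable to the trivial one, where rounding fails. We therefore bound directly how much of $x$ a sum $a(U)+b(V)$ can capture, using a random walk between the two shares.

**Lemma 4.** *Let $(y,U,V)$ be finite, and let $f=f(y)$ be vector-valued. Suppose that*
$$|\mathbb E_\alpha f-\mathbb E_\mu f|^2\le\kappa\,\mathrm{KL}(\alpha\|\mu)$$
*whenever $\alpha$ is a mixture of the laws $P_{y\mid U=u}$ and $\mu$ is a mixture of the laws $P_{y\mid V=v}$. Let $\Pi$ be the orthogonal projection onto the space of sums $a(U)+b(V)$. Then*
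$$\|\Pi f\|^2\le\|\mathbb E[f\mid V]\|^2+\kappa\big(I(y;U\mid V)+2I(U;V)\big).$$

*Proof.* Put $Z_0=V$ and $Z_1=U$. Continue as a Markov chain, drawing $Z_2$ from $P_{V\mid U=Z_1}$, then $Z_3$ from $P_{U\mid V=Z_2}$, and so on. Let $\tilde f=f-\mathbb E[f\mid V]$.

Starting from $f$, alternately subtract the conditional expectation of the current remainder given $V$, given $U$, given $V$, and so on. Call the subtracted terms $g_0,g_1,\dots$. By Lemma 3 the remainders converge to $f-\Pi f$. By Pythagoras, $\|\Pi f\|^2=\sum_{t\ge0}\|g_t\|^2$.

Here $g_0=\mathbb E[f\mid V]$ and $g_1=\mathbb E[\tilde f\mid U]$. For $t\ge2$, the remainder left after subtracting $g_{t-2}$ has conditional mean zero given the variable used at step $t$. So $g_t$ is minus the conditional expectation of $g_{t-1}$ given that variable. By induction,
$$g_t(z)=\pm\,\mathbb E[\tilde f\mid Z_t=z]\qquad(t\ge1).$$

Fix $t\ge1$ and $z$. Then $\mathbb E[\tilde f\mid Z_t=z]=\mathbb E_\alpha f-\mathbb E_\mu f$, where
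$$\alpha=P_{y\mid Z_t=z},\qquad \mu=\sum_v\Pr[Z_0=v\mid Z_t=z]\,P_{y\mid V=v}.$$
By the Markov property, $\alpha$ is a mixture of the laws $P_{y\mid U=u}$, so the hypothesis applies. We can also write $\alpha$ as the mixture of the laws $P_{y\mid Z_0=v,Z_t=z}$ with the same weights as $\mu$. Convexity of $\mathrm{KL}$ and averaging over $z$ then give
$$\|g_t\|^2\le\kappa\,I(y;Z_t\mid Z_0).$$

For $t=1$ this information is $I(y;U\mid V)$. For $t\ge2$, put $J_t=I(Z_0;Z_t)$ and $J_1=I(U;V)$. The Markov property gives
$$I(y;Z_t\mid Z_0)\le I(Z_1;Z_t\mid Z_0)=I(Z_1;Z_t)-J_t .$$
Now $I(Z_1;Z_2)=J_1$, and $I(Z_1;Z_t)\le I(Z_2;Z_t)=J_{t-2}$ for $t\ge3$. The sum over $t\ge2$ telescopes to at most $2J_1$. ∎

The next lemma verifies the hypothesis. It needs only a marginal bound on $\alpha$.

**Lemma 5.** *Let $\pi$ be the Top-$k$ prior and let $\Lambda,\nu\ge1$. Suppose that $\mu\le\Lambda\pi$ pointwise and that all marginals of $\alpha$ are at most $\Lambda\nu\beta$. Then*
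$$|\mathbb E_\alpha x-\mathbb E_\mu x|^2\le\kappa\,\mathrm{KL}(\alpha\|\mu),\qquad \kappa=\frac{8e\Lambda^2\nu\beta}{\log(e\nu)} .$$

*Proof.* Put $w=\mathbb E_\alpha x-\mathbb E_\mu x$, so that $|w|_\infty\le\Lambda\nu\beta$. For $\lambda>0$, let $g=\lambda\langle w,x\rangle$, and let $g'$ be an independent copy. By Jensen's inequality, symmetry and Bernoulli's inequality,
$$\mathbb E_\mu e^{g-\mathbb E_\mu g}\le\mathbb E_{\mu\otimes\mu}\cosh(g-g')\le1+\Lambda^2\big(\mathbb E_{\pi\otimes\pi}\cosh(g-g')-1\big)\le\big(\mathbb E_\pi e^g\,\mathbb E_\pi e^{-g}\big)^{\Lambda^2}.$$
Lemma 2 gives
$$\mathbb E_\pi e^{\pm g}\le\Big(\frac1d\sum_je^{\pm\lambda w_j}\Big)^k\le\exp\Big(\beta\sum_j(e^{\pm\lambda w_j}-1)\Big).$$
Using $2(\cosh z-1)\le z^2e^{|z|}$ and the variational inequality, we obtain
$$\lambda|w|^2=\mathbb E_\alpha g-\mathbb E_\mu g\le\mathrm{KL}(\alpha\|\mu)+\Lambda^2\beta\lambda^2e^{\lambda|w|_\infty}|w|^2 .$$
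Take $z=\frac12\log(e\nu)$ and $\lambda=z/(2e\Lambda^2\nu\beta)$. Then $\lambda|w|_\infty\le z$, and $\Lambda^2\beta\lambda e^z=ze^z/(2e\nu)\le1/2$. Hence $|w|^2\le(2/\lambda)\,\mathrm{KL}(\alpha\|\mu)$. ∎

**Privacy and Utility Analysis.** We can now bound the utility of every protocol.

**Theorem 5** (Price of index privacy). *Let a protocol be $(\epsilon,\delta)$-DP against $\mathcal A$ and have $(\nu,\delta)$-index privacy against $\mathcal S$. For every $n$, under the Top-$k$ prior,*
$$\Delta\ \ge\ nk\Big(1-\beta-12\delta-800\,e^{2\epsilon}\,\frac{B+1}{B_\nu}\Big),\qquad B_\nu=\frac d\nu\log(e\nu).$$

*Proof.* Take the user $i$ and the splitting of Theorem 1(a), and write $x=x_i$.

We first remove the failure events. For an input $\xi$, let $E_\xi$ be the set of values $w$ of $W_i^{\mathcal A}$ with $\Pr[w\mid\xi]>2e^\epsilon\Pr[w]$. Averaging the DP inequality over $\xi'\sim\pi$ gives
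$$\Pr[E_\xi\mid\xi]\le e^\epsilon\Pr[E_\xi]+\delta\le\tfrac12\Pr[E_\xi\mid\xi]+\delta .$$
So $\Pr[E_\xi\mid\xi]\le2\delta$. Let $G$ be the event that $W_i^{\mathcal A}\notin E_x$ and that the index privacy bound holds. Then $\Pr[G^c]\le3\delta$.

Let $y=x$ on $G$, and otherwise let $y$ be a fresh sample from $\pi$. Put $\Lambda=3e^\epsilon$. Since $(C,V)$ and $(C,U)$ are functions of the respective views,
$$\Pr[y=\xi\mid C,V]\le(2e^\epsilon+1)\pi(\xi)\le\Lambda\pi(\xi),\qquad \Pr[y_j=1\mid C,U]\le(\nu+1)\beta\le\Lambda\nu\beta .$$
Both bounds pass to mixtures. Also $\|x-y\|^2\le6\delta k$ and $I(y;C,U,V)\le I(x;C,U,V)+\log2$.

Let $f=y-\beta\mathbf 1$, and let $\Pi$ project onto the sums $a(C,U)+b(C,V)$. By Lemma 5, we may apply Lemma 4 conditionally on each value of $C$. Lemma 5 with $\alpha=P_{y\mid C,V}$ and $\mu=\pi$ also gives $\|\mathbb E[f\mid C,V]\|^2\le\kappa\,I(y;C,V)$. Together,
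$$\|\Pi f\|^2\le\kappa\big(I(y;C,U,V)+2I(U;V\mid C)\big)\le\kappa(2B+1).$$
The vector $U-V-\beta\mathbf 1$ lies in the range of $\Pi$. Hence
$$\frac\Delta n\ge\|x-\beta\mathbf 1\|^2-\|\Pi(x-\beta\mathbf 1)\|^2\ge k(1-\beta)-2\kappa(2B+1)-12\delta k .$$
Finally, $\kappa=72e\cdot e^{2\epsilon}k/B_\nu$ and $4\cdot72e<800$. ∎

## 6 Evaluations

We compare the proved bounds analytically. No experiments were run.

**Comparison of Leakage Budgets.** Under the hypotheses of Corollary 1, the optimal bandwidths are as follows, up to a factor $1+o(1)$.

| Nats per index to $\mathcal A$ | Nats per index to $\mathcal S$ | Optimal bandwidth |
|---|---|---|
| $o(1)$ | $\ell$ | $d\,\ell\,e^{-\ell}$ |
| $\ell/2$ | $\ell/2$ | $\frac12\,d\,\ell\,e^{-\ell}$ |
| $\ell$ | $\ell$ | $d\,\ell\,e^{-2\ell}$ |

The division of a fixed total between the servers changes the bandwidth by a factor of at most two. Granting the same budget to the second server nearly squares the compression ratio. Each further bit hidden per index roughly doubles the bandwidth.

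**Comparison with Random Subsampling.** Sharing a data-independent set of coordinates removes a fraction of the trivial error equal to the fraction of coordinates shared. By Theorems 4 and 5, for constant $\epsilon$, negligible $\delta$ and large $n$, the best possible fraction at bandwidth $B\ge1$ is
$$\Theta\Big(\min\Big\{1,\ \frac Bd\cdot\frac{\nu}{\log(e\nu)}\Big\}\Big).$$
Here $4\le\nu\le d/(2k)$ and $\delta\ge e^{-d/(4\nu)}$. The sparsity $k$ does not appear in the formula. In this model, the bandwidth advantage of Top-$k$ is governed by the permitted index leakage.

## 7 Conclusion

Every information-theoretic two-server aggregation protocol that tolerates colluding users reduces to an additive splitting. This gives the exact bandwidth–leakage trade-off at vanishing error. It also shows that hiding the true indexes among about $d/\nu$ decoys is optimal up to constants, even at constant relative error. The leading constant at non-vanishing error remains open, as does the trade-off when only some of the users collude.

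## 8 Related Works

**Sparse Secure Aggregation.** Beguier, Andreux, and Tramel (2020) and Ergun, Sami, and Guler (2021) combine sparsification with secure aggregation. Vithana and Ulukus (2023) give schemes that trade index leakage against storage and communication in a different, storage-based model. Tang, Zhu, and Tang (2026) move the dimension-dependent cost of Top-$K$ aggregation to an offline phase. Our bandwidth counts a user's uploads in all phases.

**Cryptographic Protocols.** One-way functions give keys of size $O(\log d)$ times the security parameter per nonzero coordinate (Boyle, Gilboa, and Ishai 2016). PREAMBLE applies related constructions to FL (Asi et al. 2025). Gilboa and Ishai (2014) show that short two-party distributed point functions imply one-way functions. Their setting has additive reconstruction and negligible leakage, and we assume neither.

**Lower Bounds.** Chen et al. (2022) determine the communication needed when the server sees a single sum in a finite group. Zhao and Sun (2022) find the capacity of secure aggregation for uniform inputs, pre-distributed keys and no leakage. Data, Prabhakaran, and Prabhakaran (2014) and Damgård, Larsen, and Nielsen (2019) prove communication lower bounds for secure computation with perfect or statistical security.

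**Techniques.** Several ingredients are borrowed.

- The factorization (1) is the standard rectangle property, used for two-party DP by McGregor et al. (2010).
- The coordinatewise argument in Theorem 2 is in the style of Wyner and Ziv (1973).
- Lemma 4 combines alternating conditional expectations (Breiman and Friedman 1985) with the entropy-increment method for random walks (Benjamini et al. 2015).
- Algorithm 2 adapts FLAME's fake indexes. Writing a point as the difference of two multisets appears in Boyle et al. (2022), and leaky additive shares appear in Talwar (2022).
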